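# The Stability Region of Redundancy-$d$ with FIFO Service Discipline, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Redundancy-$d$ (R($d$)), each job is copied to $d$ out of $K$ identical servers, picked uniformly at random, and all copies are removed once one of them completes. For FIFO service and general service times, the explicit stability conditions in the literature can underestimate the largest sustainable arrival rate by a factor of order $K$.

We determine this rate up to absolute constants, for all $2\le d<K$ and every exchangeable joint distribution of the copies' service times with finite mean. The model is in discrete time, with Bernoulli arrivals. Our estimate is a max–min expression in the expected work of a single job, evaluated by bisection over a recursion of $K-d$ scalar equations. The constants are explicit but large.

We also give a family of closed form lower bounds. Its two end members are the bound of Raaijmakers, Borst and Boxma and the bound of Mendelson. Its other members can exceed both by an unbounded factor.

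**Index Terms.** Redundancy routing, cancel-on-completion, stability region, Lyapunov functions, travelling waves.

## I. Introduction

Sending copies of a job to several servers, and keeping whichever finishes first, is a common protection against slow servers and long queues [1], [2]. It also changes the capacity of the system. Servers spend time on copies that are later discarded, while some very long copies are cut short.

We study this effect for Redundancy-$d$ (R($d$)). There are $K$ servers, each with a FIFO queue. A job places one *task* at each of $d$ uniformly chosen servers, and all its tasks disappear when the first of them completes. The system is stable for arrival rates below a threshold $\lambda^*$ and unstable above it. We ask how $\lambda^*$ depends on $K$, $d$ and the joint distribution of the service times $(B_1,\dots,B_d)$ of the tasks. Throughout,
$$M_j=\mathbb E[B_1\wedge\dots\wedge B_j],\qquad 1\le j\le d.$$

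The threshold equals $K/M_1$ for independent exponential tasks [2], and $1/M_K$ when $d=K$ (see [8]). For identical exponential tasks, Anton et al. [3] express it through a saturated system. Stolyar [4] gives a non-explicit characterization for exchangeable tasks. Large-$K$ limits are studied in [4], [5], the case of unit service times in [6], and comparisons between values of $d$ under ageing assumptions in [7].

We know of two explicit bounds for general distributions. The argument of Raaijmakers, Borst and Boxma [8] gives $\lambda^*\ge 1/M_d$. Mendelson [9], whose work is the closest to ours, proves for finite second moments that $\lambda^*\ge\lambda_{lb}$, where
$$\lambda_{lb}=\frac{K}{\sum_{l=0}^d\big(\sum_{j=1}^{d-l}M_j+lM_d\big)P_l},\qquad P_l=\frac{\binom{K-d}{d-l}\binom dl}{\binom Kd}.$$
He derives this from an implicit bound $\lambda_m\ge\lambda_{lb}$, which is $K$ divided by the supremum, over reachable states, of the expected work that a job brings. The survey [10] reviews these results and lists general service times as an open problem.

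The difficulty is that the work brought by a job depends on the workloads it meets, and the worst state may be very untypical. We evaluate the work in a different state. The ordered workloads cut the time axis into gaps, and we choose them so that a job deposits a prescribed share of its expected work in each gap. This defines a rate $\lambda_p$. Our main result is that, for exchangeable service times with finite mean,
$$\frac{\lambda_p}{108}\le\lambda^*\le72\,\lambda_p\qquad\text{if }2\le d\le K/2.$$
For $K/2<d<K$ the same holds with the constants $2560$ and $1280$. Neither independence nor any condition on the shape of the distribution is needed.

The gain can be as large as is possible. In Section IV we give a distribution for which $\lambda_p$ and $\lambda^*$ exceed each of $1/M_d$, $\lambda_{lb}$ and $\lambda_m$ by a factor of order $K$, whereas $\lambda^*\le K/M_d$ always holds. We also show that no formula in $K,d,M_1,\dots,M_d$ alone can determine $\lambda^*$ up to absolute constants.

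Since our constants are large, we complement the main result with closed form lower bounds $\lambda_d,\dots,\lambda_K$, where $\lambda_d=1/M_d$ and $\lambda_K=\lambda_{lb}$. The best of our lower bounds is thus never below either earlier closed form bound, and is always within an absolute factor of $\lambda^*$.

Section II describes the model. Section III states, discusses and proves the results. Section IV compares the bounds on examples.

We write $[n]=\{1,\dots,n\}$ and $[x]^+=x\vee0$. Vectors are compared coordinatewise, and operations with a scalar act on every coordinate.

## II. Redundancy routing model

We use the slotted model of [9], with $2\le d<K$. Each server performs one unit of work per slot, in FIFO order.

**Arrival and routing.** In each slot a job arrives with probability $\lambda\in(0,1)$. Its tasks go to a uniformly distributed $d$-subset $G$ of $[K]$.

**Service time distribution.** The requirements $(B_1,\dots,B_d)$ are positive integers, their joint distribution is exchangeable, and $M_1<\infty$. Arrivals, routing sets and requirement vectors are mutually independent and i.i.d. over time. Let $\xi_j$ be the requirement at server $j\in G$, and put $\xi_j=\infty$ for $j\notin G$. Then $(\xi_1,\dots,\xi_K)$ is exchangeable and determines $G$.

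**Workload.** A job that meets the workload vector $v$ completes after time
$$T_v=\min_{j\in[K]}(v_j+\xi_j).$$
It replaces $v_i$ by $v_i\vee T_v$ for each $i\in G$ [8], [9]. Call this random map $\Phi$. It is monotone and commutes with adding a scalar.

The workload process starts at $W(0)=0$. In a slot with an arrival, $W(t)=[\Phi(W(t-1))-1]^+$, and otherwise $W(t)=[W(t-1)-1]^+$. This is an irreducible aperiodic Markov chain on the states reachable from $0$. The system is *stable* if the chain is positive recurrent.

**The free process.** Let $X(N)$ be the result of applying the maps $\Phi$ of the first $N$ jobs to the zero vector, with no service in between. Put $Y_N=\max_iX_i(N)$. The two properties of $\Phi$ make $\mathbb EY_N$ subadditive, so we may define
$$\gamma=\lim_{N\to\infty}\mathbb EY_N/N,\qquad\lambda^*=1/\gamma.$$
A job raises the largest coordinate by at most $\min_jB_j$, and the sum of the coordinates by at least that amount. Hence
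$$1/M_d\le\lambda^*\le K/M_d.\tag{1}$$
The next fact is an instance of the saturation rule of Baccelli and Foss [11]; see also [4].

**Proposition II.1.** *The system is stable if $\lambda<\lambda^*$ and is not stable if $\lambda>\lambda^*$.*

*Proof.* Let $N_t$ count the arrivals in the first $t$ slots, and let $\|\cdot\|$ be the maximum norm. Induction over the slots gives, for any initial state,
$$X(N_t)\le W(t)+t\le X(N_t)+(\|W(0)\|\vee t).$$
Also $\mathbb EY_{N_t}/t\to\lambda\gamma$.

If $\lambda\gamma<1$, fix $t$ with $\mathbb EY_{N_t}<t$. The $t$-step drift of $\|W\|$ is finite, and it is at most $\mathbb EY_{N_t}-t<0$ outside the finite set $\{\|W\|<t\}$. Foster's criterion gives stability.

If $\lambda\gamma>1$, then $\mathbb E\|W(t)\|$ grows linearly. The variables $\|W(t)\|/t$ are bounded by averages of i.i.d. integrable variables, so they are uniformly integrable. Positive recurrence would therefore force their means to tend to $0$, a contradiction. ∎

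**Time scaling.** We allow $\lambda^*\ge1$. Multiplying all service times by an integer divides $\lambda^*$ and all our bounds by that integer, so the normalization $M_d>K$ of [9] can always be arranged.

**Profiles.** Put $q=K-d+1$. A *profile* is a vector $v\in\mathbb R^K$ with
$$v_1\le\dots\le v_q=\dots=v_K.$$
Let $v^+$ be the increasing rearrangement of $\Phi(v)$. It is again a profile [8]: either $T_v\le v_K$ and the top $d$ values are unchanged, or all $d$ chosen servers move to the new maximum. By exchangeability, the sorted free process is a Markov chain with transitions $v\mapsto v^+$.

For a profile $v$ and a level $x\in\mathbb R$, define
$$n_v(x)=|\{i:v_i\le x\}|,\qquad H_v(x)=|\{i\in G:v_i\le x<T_v\}|.$$
Thus $H_v(x)$ counts the servers that the job carries across $x$, and $n_{v^+}=n_v-H_v$. With $p^v_r(x)=\mathbb P(r\in G,\,T_v>x)$, the *flux* at level $x$ is
$$J_v(x)=\mathbb EH_v(x)=\sum_{r:\,v_r\le x}p^v_r(x).$$
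The integral of $J_v$ over $\mathbb R$ is the expected work that the job brings.

## III. Main results

### A. Statements

The assumptions of Section II are in force throughout. Let
$$\theta=\begin{cases}1,& d\le K/2,\\[2pt] 1/\log_2\frac K{K-d},& d>K/2.\end{cases}$$
For a profile $w$, define
$$A_s(w)=\frac1\theta\,\mathbb E\Big[|G\cap[s]|\,\big[(T_w\wedge w_{s+1})-w_s\big]^+\Big]\quad(1\le s<q),\qquad A_q(w)=\mathbb E\big[[T_w-w_K]^+\big].$$
These quantities do not change when a scalar is added to $w$. Set
$$\Gamma=\sup_w\ \min_{s\in[q]}A_s(w),\qquad\lambda_p=1/\Gamma,\tag{2}$$
where the supremum is over all profiles.

For $s<q$, the quantity $A_s(w)$ depends only on $w_1,\dots,w_{s+1}$. It is continuous and nondecreasing in $w_{s+1}$, and it vanishes when $w_{s+1}=w_s$. This suggests the following test of a number $g>0$.

> Put $w_1=0$. For $s=1,\dots,K-d$ in turn, let $w_{s+1}\ge w_s$ be the smallest solution of $A_s(w)=g$. The test *succeeds* if all these solutions exist and the resulting profile has $A_q(w)\ge g$.

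**Proposition III.1.** *We have $\Gamma=\inf_w\max_{s\in[q]}A_s(w)$ and $M_d/K\le\Gamma\le M_d$. The test succeeds for $g<\Gamma$ and fails for $g>\Gamma$.*

Our main result is the following.

**Theorem III.2.** *Let $2\le d<K$, and let $(B_1,\dots,B_d)$ be exchangeable with finite mean. Then*
$$\lambda_p/C_1\le\lambda^*\le C_2\,\lambda_p,$$
*where $(C_1,C_2)=(108,72)$ if $d\le K/2$, and $(C_1,C_2)=(2560,1280)$ otherwise. In particular, the system is stable for $\lambda<\lambda_p/C_1$ and is not stable for $\lambda>C_2\lambda_p$.*

For the closed form bounds, put $\lambda_d=1/M_d$. For $d<k\le K$ put
$$\lambda_k=\frac{k}{\sum_{i+l\le d}\big(iM_i+\sum_{j=i+1}^{d-l}M_j+lM_d\big)P^{(k)}_{i,l}},\qquad P^{(k)}_{i,l}=\frac{\binom{K-k+1}{i}\binom{k-1-d}{d-i-l}\binom dl}{\binom Kd}.\tag{3}$$
Here $i,l\ge0$, and $iM_i=0$ for $i=0$.

**Theorem III.3.** *Under the assumptions of Theorem III.2, $\lambda^*\ge\max_{d\le k\le K}\lambda_k$. Moreover, $\lambda_K=\lambda_{lb}$.*

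### B. Intuition and discussion

**Intuition for $\lambda_p$.** The *gaps* of a profile $w$ are the intervals $I_s=[w_s,w_{s+1})$ for $s<q$, and $I_q=[w_K,\infty)$. The count $n_w$ equals $s$ on $I_s$ for $s<q$, and equals $K$ on $I_q$. By Fubini's theorem,
$$\int_{I_s}J_w\,dx=\theta A_s(w)\quad(s<q),\qquad\int_{I_q}J_w\,dx=d\,A_q(w).\tag{4}$$
To move $w$ rigidly forward by $g$ per job, each finite gap should receive work $g$, and the top gap should receive work $dg$. So for $\theta=1$ we may think of $\Gamma$ as the speed of a deterministic travelling wave. When $d>K/2$, a job that crosses a level typically halves the number of servers below it $1/\theta$ times over, which explains the factor $\theta$.

The random workloads need not stay near this wave. The proof compares them with every translate of $w$ and uses the best translate as a Lyapunov function.

**Origins of the ideas.** The identity in Proposition III.1 is of Collatz–Wielandt type; compare [12]. Replacing a finite random front by a deterministic front with a cutoff goes back to Brunet and Derrida [13]. Lemma III.6 below is modelled on the data processing inequality for divergences [14].

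**The special case of independent tasks.** Suppose the $B_j$ are i.i.d. with survival function $\bar F$, and let $e_j$ be the $j$th elementary symmetric polynomial. If $n_w(x)=n$, then
$$J_w(x)=\binom Kd^{-1}\sum_{j\ge1}j\binom{K-n}{d-j}\,e_j\big(\bar F(x-w_1),\dots,\bar F(x-w_n)\big).$$
Each step of the test then involves one integral in one variable.

**Example calculation.** Let $K=4$, $d=2$ and $B_1=B_2=1$. The profile $w=(0,\,0.7,\,1.15,\,1.15)$ has $A_1=A_2=A_3=0.35$, so $\lambda_p=20/7\approx2.86$. In the sorted free process, $v_1+\frac45v_2+v_4$ has drift $14/15$ when $v_1<v_2<v_3$, and drift $1$ otherwise. With Lemma III.5 this gives $2.8\le\lambda^*\le3$. In this case $\lambda_p$ is much more accurate than our constants, which we have not optimized.

The proofs rest on four lemmas. The first strengthens the average workload proposition of [9].

**Lemma III.4 (Comparison).** *If $u\le v$ are profiles, then for all $r,s\in[K]$ and $x\in\mathbb R$,*
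$$p^u_r(x)\le p^v_s\big(x-[u_r-v_s]^+\big).$$
*In particular, the expected work $\int_{v_r}^\infty p^v_r(x)\,dx$ received by server $r$ is nonincreasing in $r$.*

*Proof.* Let $r\le s$. Then $[u_r-v_s]^+=0$, and $p_r^u\le p_r^v$ because $T_u\le T_v$. Swapping $\xi_r$ and $\xi_s$ maps $\{r\in G,s\notin G,T_v>x\}$ into $\{s\in G,r\notin G,T_v>x\}$. Hence $p^v_r\le p^v_s$.

Let $r>s$ and $z=[u_r-v_s]^+$. Define a permutation by $\pi(r)=s$, $\pi(i)=i+1$ for $s\le i<r$, and $\pi(i)=i$ otherwise. Then $u_i\le v_{\pi(i)}+z$ for all $i$. Relabelling the servers by $\pi$ gives $p^u_r(x)\le p^v_s(x-z)$.

For the last claim, take $u=v$ and $r>s$, and integrate over $x\ge v_r$. ∎

**Lemma III.5 (Common speed).** *For all $i,j$, we have $\mathbb E|X_i(N)-X_j(N)|=o(N)$. Hence the mean of every order statistic of $X(N)$ is $\gamma N+o(N)$.*

*Proof.* The increments of $\Delta_N=X_i(N)-X_j(N)$ are bounded in absolute value by $Z=B_1+\dots+B_d$. By Lemma III.4, the product of $\Delta_N$ and its conditional mean increment is nonpositive. For $a>0$, the even function $\psi(z)=\sqrt{a^2+z^2}$ has $|\psi'|\le1$ and $0\le\psi''\le1/a$. Taylor's formula gives
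$$\mathbb E|\Delta_N|\le\mathbb E\psi(\Delta_N)\le a+N\,\mathbb E\big[2Z\wedge (Z^2/2a)\big].$$
Divide by $N$, let $N\to\infty$, and then let $a\to\infty$. ∎

The next lemma compares the fluxes of two ordered profiles. They need not be comparable level by level, but suitable weighted integrals are.

**Lemma III.6 (Transport).** *Let $f,\alpha,\beta$ be nonnegative functions of the integer pairs $(n,m)$ with $0\le m\le n\le K$. Suppose that $f(0,0)=0$, and that for any two such pairs with $n'\le n$ and $m'\le m$,*
$$f(n,m)-f(n',m')\le\beta(n,m)(m-m')-\alpha(n,m)(n-n').\tag{5}$$
*Then for all profiles $u\le v$,*
$$\int\alpha(n_u,n_v)\,J_u\,dx\le\int\beta(n_u,n_v)\,J_v\,dx.$$

*Proof.* Define
$$p(y,x)=\min_{s\in[K]}p^v_s\big(x-[y-v_s]^+\big).$$
Each $p^v_s$ is nonincreasing. So $p(y,x)$ is nondecreasing in $y$, while $p(y,y+z)=\min_sp^v_s(z+(y\wedge v_s))$ is nonincreasing in $y$. Consequently $\sigma(y)=\int_y^\infty p(y,x)\,dx$ is nonincreasing. It is finite because $\mathbb ET_v<\infty$. Lemma III.4 and the definition of $p$ give
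$$p(u_r,x)\ge p_r^u(x),\qquad p(v_s,x)\le p_s^v(x).\tag{6}$$

Let $y_1<\dots<y_l$ be the distinct coordinates of $u$ and $v$, and fix $y_0<y_1$. For $F$ equal to $n_u$, $n_v$ or $f(n_u,n_v)$, put
$$\mathcal JF(x)=\sum_{i\ge1:\,y_i\le x}p(y_i,x)\big(F(y_i)-F(y_{i-1})\big).$$
Summation by parts gives
$$\mathcal JF(x)=\sum_{i\ge1:\,y_i\le x}b_i(x)\big(F(x)-F(y_{i-1})\big),$$
where $b_1(x)=p(y_1,x)$ and $b_i(x)=p(y_i,x)-p(y_{i-1},x)$ for $i\ge2$. All the $b_i$ are nonnegative.

Now take $F=f(n_u,n_v)$, and evaluate $\alpha$ and $\beta$ at $(n_u(x),n_v(x))$. Applying (5) to each term, and then (6), we get
$$\mathcal JF\le\beta\,\mathcal Jn_v-\alpha\,\mathcal Jn_u\le\beta J_v-\alpha J_u.$$
On the other hand $F\ge0$ and $F(y_0)=0$. With the convention $\sigma(y_{l+1})=0$,
$$\int\mathcal JF\,dx=\sum_{i=1}^l\sigma(y_i)\big(F(y_i)-F(y_{i-1})\big)=\sum_{i=1}^lF(y_i)\big(\sigma(y_i)-\sigma(y_{i+1})\big)\ge0.\qquad∎$$

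**Lemma III.7 (Batch size).** *Let $u$ be a profile, let $n=n_u(x)\ge1$, and put $S=|G\cap[n]|$. If $\varphi$ is convex on $[0,n]$ and $\varphi(0)=0$, then*
$$\mathbb E\varphi(H_u(x))\le\frac K{dn}\,\mathbb E[\varphi(S)]\,J_u(x).$$
*Moreover, $\mathbb E[S/(n+1-S)]\le d/(K-d+1)$.*

*Proof.* We have $H_u(x)=S\,\mathbf 1\{T_u>x\}$. Let $r_1,\dots,r_n$ be a uniform ordering of $[n]$, independent of the $B_i$. Then
$$\mathbb P(T_u>x\mid S=j)=\mathbb P(u_{r_i}+B_i>x\text{ for all }i\le j),$$
which is nonincreasing in $j$. The ratio $\varphi(j)/j$ is nondecreasing. The first claim is Chebyshev's sum inequality with the weights $j\,\mathbb P(S=j)$, whose total is $dn/K$.

For the second, $\binom nj\frac j{n+1-j}=\binom n{j-1}$ for $1\le j\le n$. Vandermonde's identity bounds the expectation by $\binom K{d-1}/\binom Kd=d/(K-d+1)$. ∎

### C. Proofs of main results

**Proof of Proposition III.1.** Write $\Gamma'=\inf_w\max_sA_s(w)$. Given profiles $w$ and $w'$, translate $w$ so that $w\le w'$ and $w_s=w'_s$ for some $s\le q$. Then $A_s(w)\le A_s(w')$ by the definition of $A_s$. Hence $\Gamma\le\Gamma'$.

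If the test succeeds, then $g\le\Gamma$. We show that if it fails, then $g\ge\Gamma'$. This is immediate if only the final check fails.

Suppose that the first equation without a solution is the one at step $s$. Then $A_s<g$ for every choice of $w_{s+1}$. For $y>0$, complete the profile by $w_t=w_s+(t-s)y$ for $s<t\le q$, and put $\varepsilon=\mathbb E\big[[B_1-y]^+\big]$.

Any server $r$ receives expected work at most $\varepsilon$ above the level $w_r+y$. By (4), server $s$ therefore receives at most $\theta g+\varepsilon$ in total, and by Lemma III.4 so does every higher server. For $t>s$, the gap $I_t$ thus receives at most $\theta g+\varepsilon$ from each server located at $w_t$, and at most $\varepsilon$ from each lower server. Hence $A_t(w)\le g+K\varepsilon/\theta$. Letting $y\to\infty$ gives $\Gamma'\le g$.

No $g$ can therefore lie strictly between $\Gamma$ and $\Gamma'$. So $\Gamma=\Gamma'$, and the claims about the test follow.

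Finally, $A_q\le M_d$ for every profile. The expected work of a job is at least $M_d$, and by (4) it is at most $K\max_sA_s$. This gives $M_d/K\le\Gamma\le M_d$. ∎

**Proof of Theorem III.2.** We define a penalty for the relative position of two profiles, prove two drift inequalities for it, and then build two Lyapunov functions.

**The penalty.** Put $\delta=(K-d)/K$, so that $\delta^\theta=1/2$ when $d>K/2$. For integers $0\le n,m\le K$ with $m\le n+d$, write $h=2d+n-m$ and define
$$f(n,m)=\begin{cases}\dfrac m{n+1}\cdot\dfrac{2d}h,& d\le K/2,\\[10pt]\Big(\dfrac m{n+1}\Big)^\theta,& d>K/2.\end{cases}$$
In both cases $f$ is nonincreasing in $n$ and nondecreasing in $m$, with $f(n,0)=0$ and $f(K,K)<1$. In the first case,
$$f(n,m)-f(n,m-j)=\frac{2dj\,(n+2d)}{(n+1)\,h\,(h+j)}.\tag{7}$$
By (7) in the first case, and by the product form in the second, $f$ has the following property.

**(M)** The difference $f(n,m)-f(n,m-1)$ is nonincreasing in $n$. Equivalently, $f(n-1,m)-f(n,m)$ is nondecreasing in $m$.

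Let $c=1/3$ if $d\le K/2$, and $c=1/7$ otherwise. We claim that
$$f(i,i)-f(K,i)\ge c,\qquad1\le i\le K-d.\tag{8}$$
In the first case the left side is at least $\frac i{i+1}-\frac{2i}{3(K+1)}$. This is concave in $i$, and it is at least $1/3$ at $i=1$ and at $i=K-1$, since $K\ge3$. In the second case $\frac{i+1}{K+1}\le\frac{2\delta}{1+\delta}\le\sqrt\delta$, so the left side is
$$\Big(\frac i{i+1}\Big)^\theta\Big(1-\Big(\frac{i+1}{K+1}\Big)^\theta\Big)\ge\frac{1-2^{-1/2}}2>\frac17.$$

**The drift inequalities.** For profiles $u,v$, write $u\prec v$ if $u_{i+1}\le v_i$ for all $i\le K-d$. In that case the profile $u'=(u_2,\dots,u_K,u_K)$ satisfies $u\le u'\le v$. With $n=n_u(x)$ and $m=n_v(x)$, define
$$D_+(u,v)=\int\mathbb E\big[f(n-H_u,m)-f(n,m)\big]dx,$$
$$D_-(u,v)=\int\mathbb E\big[f(n,m)-f(n,m-H_v)\big]dx,$$
and
$$Q_+(u,v)=\sum_{t=1}^K\big[f(n_u(v_t),t)-f(n_u(v_t),t-1)\big],$$
$$Q_-(u,v)=\sum_{t=1}^K\big[f(t-1,n_v(u_t))-f(t,n_v(u_t))\big].$$
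The quantities $D_\pm$ measure the effect of one job on the penalty, and $Q_\pm$ the effect of a translation. All summands of $Q_\pm$ are nonnegative, and the last $d$ telescope.

We prove that for $u\prec v$ and $g>0$,
$$\max_sA_s(v)\le g\quad\Longrightarrow\quad D_+\le C_+\,g\,Q_+,\tag{9}$$
$$\min_sA_s(u)\ge g\quad\Longrightarrow\quad D_-\ge g\,Q_-/C_-.\tag{10}$$
Here $(C_+,C_-)=(27,18)$ if $d\le K/2$, and $(C_+,C_-)=(320,160)$ otherwise. The hypothesis of (10) forces $u_1<\dots<u_q$. Thus $n_v(u_t)\le t$ for $t<q$, and $Q_-$ is well defined.

**Proof of (9) and (10) for $d\le K/2$.** For $m\le n$ we have $h\ge2d$. Put
$$\alpha=f\cdot\Big(\frac1{n+1}+\frac1h\Big),\qquad\beta=\frac{2d}{n+1}\Big(\frac3h+\frac m{h^2}\Big).$$
Then $\alpha$ is nondecreasing in $m$, $\beta$ is nonincreasing in $n$, and $\beta=f\cdot(3/m+1/h)$ for $m\ge1$.

We check (5), which is trivial for $m=0$. For $m\ge1$, let $a_1=m'/m\le1$, $a_2=(n'+1)/(n+1)$ and $a_3=(2d+n'-m')/h$. The arithmetic–geometric mean inequality gives
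$$\frac{f(n',m')}{f(n,m)}=\frac{a_1}{a_2a_3}\ge\frac{a_1^3}{a_2a_3}\ge3a_1-a_2-a_3,$$
and this rearranges to (5). By Lemma III.6,
$$\int\alpha J_u\,dx\le\int\beta J_v\,dx.\tag{11}$$

Let $j\le d$. From (7), using $n+2d=h+m\ge(3h+m)/3$ and $h+j\le3h/2$, we get
$$f(n,m)-f(n,m-j)\ge\tfrac29\,j\,\beta(n,m)\qquad(0\le j\le m).\tag{12}$$
Using $h-j\ge h/2$, we get for $0\le j\le n$ that
$$f(n-j,m)-f(n,m)=f\cdot\Big(\frac j{h-j}+\frac h{h-j}\cdot\frac j{n+1-j}\Big)\le2\alpha(n,m)\,\frac{j(n+1)}{n+1-j}.\tag{13}$$

To prove (9), take $\varphi(j)=j(n+1)/(n+1-j)$. For $n\ge2$, Lemma III.7 gives
$$\mathbb E\varphi(H_u)\le\frac{n+1}n\cdot\frac K{K-d+1}\,J_u\le3J_u.$$
For $n=1$ we have $\varphi(H_u)=2H_u$, and for $n=0$ we have $H_u=0$. So (13) and (11) give
$$D_+\le6\int\alpha J_u\,dx\le6\int\beta J_v\,dx.$$
On each gap of $v$ the count $m$ is constant, so $\beta$ is largest at the left endpoint. Apply (4), and then (12) with $j=1$ on the finite gaps and $j=d$ on the top gap. This gives $\int\beta J_v\,dx\le\frac92gQ_+$, and (9) follows.

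To prove (10), use (12) and (11) to get
$$D_-\ge\tfrac29\int\beta J_v\,dx\ge\tfrac29\int\alpha J_u\,dx.$$
On each gap of $u$ the count $n$ is constant, so $\alpha$ is smallest at the left endpoint. The right side of (13) is at most $4j\alpha$ when $j=1$, and also when $j=d$ and $n=K$. With (4), this gives $\int\alpha J_u\,dx\ge gQ_-/4$, and (10) follows.

**Proof of (9) and (10) for $d>K/2$.** Since $f(n,0)=0$, all integrals may be restricted to $x\ge v_1$. There $m\ge1$, and $n\ge2$ because $u_2\le v_1$. Put
$$\Pi(x)=\mathbb E\big[1-(1-H_v(x)/m)^\theta\big].$$
Since $\theta z\le1-(1-z)^\theta\le z$ on $[0,1]$, we have
$$D_-=\int f\,\Pi\,dx,\qquad\theta J_v/m\le\Pi\le J_v/m.\tag{14}$$
We first show that at each such level,
$$J_u\le\tfrac72\,n\,\Pi+4\sqrt\delta\,J_{u'}.\tag{15}$$
Let $\mathcal Z=\{j:\xi_j>x-u_1\}$, a set that contains all $K-d$ unchosen servers. We split $\mathbb EH_u$ according to the event $\Omega=\{|\mathcal Z|\ge\sqrt\delta K\}$.

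*The part on $\Omega$.* Condition on $\mathcal Z$ and on $(\xi_j)_{j\notin\mathcal Z}$. This determines $\Omega$. It also determines $\{T_v>x\}$, because $v_j+\xi_j>x$ for all $j\in\mathcal Z$. By exchangeability, the unchosen servers form a uniform $(K-d)$-subset of $\mathcal Z$. On $\Omega\cap\{T_v>x\}$, the conditional mean of $1-H_v/m$ is therefore at most $(K-d)/|\mathcal Z|\le\sqrt\delta$. Jensen's inequality gives
$$\Pi\ge(1-2^{-1/2})\,\mathbb P(\Omega,\,T_v>x).$$
As $T_u\le T_v$, it follows that $\mathbb E[H_u;\Omega]\le n\,\mathbb P(\Omega,\,T_v>x)\le\frac72n\Pi$.

*The part on $\Omega^c$.* Let $H'$ count the servers carried across $x$ when the job meets $(u_K,u_2,\dots,u_K)$. This vector is a rearrangement of $u'$, so $\mathbb EH'=J_{u'}(x)$. Swapping $\xi_1$ and $\xi_2$ preserves $\Omega$, so as in Lemma III.4,
$$\mathbb P(1\in G,\,T_u>x,\,\Omega^c)\le\mathbb P(2\in G,\,T_u>x,\,\Omega^c).$$
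The event $T_u>x$ forces $1\in\mathcal Z$, and it persists when $u_1$ is raised to $u_K$. Hence
$$\mathbb E[H_u;\Omega^c]\le2\sum_{r=2}^n\mathbb P(r\in G,\,T_u>x,\,\Omega^c)\le2\,\mathbb E[H';\,1\in\mathcal Z,\,\Omega^c].$$
The variable $H'\mathbf 1_{\Omega^c}$ is symmetric in the $d+1$ coordinates $\xi_1,\xi_q,\dots,\xi_K$. On $\Omega^c$, fewer than $\sqrt\delta K$ of these indices lie in $\mathcal Z$. Averaging over them gives
$$\mathbb E[H';\,1\in\mathcal Z,\,\Omega^c]\le\frac{\sqrt\delta K}{d+1}\,J_{u'}\le2\sqrt\delta\,J_{u'}.$$
This proves (15).

Next we apply Lemma III.6 to $u'\le v$. Take $\alpha=\theta f/(n+1)$ and $\beta=(1+\theta)f/m$, with $\beta=0$ for $m=0$. With $a_1,a_2$ as before, condition (5) follows from the weighted arithmetic–geometric mean inequality:
$$(a_1/a_2)^\theta\ge a_1^{1+\theta}a_2^{-\theta}\ge(1+\theta)a_1-\theta a_2.$$
The count $\tilde n=n_{u'}(x)$ equals $n-1$ if $n<K$, and equals $K$ otherwise. Since $n\ge2$ and $K\ge3$, we have $\tilde n+1\le\frac43n$ and $f(n,m)\le f(\tilde n,m)\le\frac32f(n,m)$. The lemma and (14) now give
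$$\int\frac{fJ_{u'}}n\,dx\le\frac43\int\frac{f(\tilde n,m)J_{u'}}{\tilde n+1}\,dx\le\frac8{3\theta}\int\frac{f(\tilde n,m)J_v}m\,dx\le\frac4{\theta^2}\,D_-.$$
Also $\sqrt\delta/\theta^2\le\sup_{z>0}z^22^{-z/2}<4.6$. Combining these facts with (15),
$$\int\frac{fJ_u}n\,dx\le\big(\tfrac72+16\cdot4.6\big)D_-\le80\,D_-.\tag{16}$$

To prove (9), apply Lemma III.7 to $\varphi(j)=\big(\frac{n+1}{n+1-j}\big)^\theta-1$. By Jensen's inequality,
$$\mathbb E\varphi(S)\le\Big(\frac{K+1}{K-d+1}\Big)^\theta-1\le1,$$
so $\mathbb E\varphi(H_u)\le2J_u/n$. By (16) and (14),
$$D_+\le2\int\frac{fJ_u}n\,dx\le160\int\frac{fJ_v}m\,dx.$$
On each gap of $v$, the factor $f$ is largest at the left endpoint. For every $n$ and every $s\ge1$,
$$\frac\theta s f(n,s)\le f(n,s)-f(n,s-1),\qquad\frac dKf(K,K)\le2\big(f(K,K)-f(K,K-d)\big).$$
By (4), the last integral is therefore at most $2gQ_+$, and (9) follows.

To prove (10), note that on each gap of $u$ the factor $f$ is smallest at the left endpoint. For every $m$ and every $s\ge1$,
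$$\frac\theta sf(s,m)\ge f(s-1,m)-f(s,m),\qquad\frac dKf(K,m)\ge\tfrac12\big(f(K-d,m)-f(K,m)\big).$$
By (4), the left side of (16) is at least $gQ_-/2$, and (10) follows.

**Proof that $\lambda^*\ge\lambda_p/C_1$.** Fix $g>\Gamma$. By Proposition III.1 there is a profile $w$ with $\max_sA_s(w)\le g$.

Call $R\in\mathbb R$ *admissible* for a profile $v$ if $n_{w+R}\le n_v+d$ at every level. The admissible values form a half-line unbounded above. On it, define
$$U(v,R)=cR+\int\Big[f\big(n_v(x),n_{w+R}(x)\big)-f(K,K)\,\mathbf 1\{x\ge w_K+R\}\Big]dx.$$
The integrand has bounded support. The identity
$$f(n,n_{w+R}(x))=\sum_{t:\,w_t+R\le x}\big[f(n,t)-f(n,t-1)\big]$$
shows that $U(v,\cdot)$ is continuous and piecewise linear, with right derivative
$$c+f(K,K)-Q_+(v,w+R).\tag{17}$$

Let $R_+(v)=\max_{i\le K-d}(v_{i+1}-w_i)$, so that $v\prec w+R$ exactly when $R\ge R_+(v)$. Such $R$ are admissible, and for them the integrand is nonnegative. We may therefore define
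$$\mathcal L_+(v)=\min_{R\ge R_+(v)}U(v,R),\qquad\text{and}\qquad\mathcal L_+(v)\ge cR_+(v)\ge c\,(v_K-w_K).\tag{18}$$

Suppose that $R$ is admissible and $R<R_+(v)$. Then $v_{i+1}>w_i+R$ for some $i\le K-d$, so $n_v(w_t+R)\le i$ for all $t\le i$. By (M) and (8),
$$Q_+(v,w+R)\ge f(i,i)+f(K,K)-f(K,i)\ge f(K,K)+c.$$
Thus (17) is nonpositive to the left of $R_+(v)$. It follows that
$$\mathcal L_+(v)\le U(v,R)\quad\text{for every admissible }R.\tag{19}$$

Now let $R$ attain the minimum in (18). There (17) is nonnegative, so $Q_+(v,w+R)\le1+c$. A job moves at most $d$ servers, so $R$ is admissible for $v^+$. Applying (19) to $v^+$, and then (9), we obtain
$$\mathbb E\mathcal L_+(v^+)-\mathcal L_+(v)\le\mathbb EU(v^+,R)-U(v,R)=D_+(v,w+R)\le C_+(1+c)\,g.$$
Sum this along the sorted free process and use (18). The result is $c\gamma\le C_+(1+c)g$. Letting $g\downarrow\Gamma$ gives $\gamma\le C_+(1+1/c)\Gamma=C_1\Gamma$.

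**Proof that $\lambda^*\le C_2\lambda_p$.** Fix $0<g<\Gamma$ and a profile $w$ with $\min_sA_s(w)\ge g$. Let $R_-(v)=\min_{i\le K-d}(v_i-w_{i+1})$, so that $w+R\prec v$ exactly when $R\le R_-(v)$. For such $R$, define
$$V(v,R)=cR-\int\Big[f\big(n_{w+R}(x),n_v(x)\big)-f(K,K)\,\mathbf 1\{x\ge0\}\Big]dx.$$
The identity
$$f(n_{w+R}(x),m)=f(K,m)+\sum_{t:\,w_t+R>x}\big[f(t-1,m)-f(t,m)\big]$$
shows that $V(v,\cdot)$ is continuous and piecewise linear. Its right derivative at $R<R_-(v)$ is $c-Q_-(w+R,v)$.

The first term of the integrand is nonnegative, and it equals $f(K,K)$ for $x\ge v_K$. Hence $V(v,R)\le cR+f(K,K)v_K$. So the maximum
$$\mathcal L_-(v)=\max_{R\le R_-(v)}V(v,R)$$
exists. Since $R_-(v)\le v_K-w_1$,
$$\mathcal L_-(v)\le(1+c)\,v_K-c\,w_1\qquad\text{whenever }v_K\ge0.\tag{20}$$

Let $R$ attain the maximum. We claim that $Q_-(w+R,v)\ge c$. If $R<R_-(v)$, this holds because the right derivative is nonpositive. If $R=R_-(v)$, then $v_i=w_{i+1}+R$ for some $i\le K-d$, so $n_v(w_t+R)\ge i$ for all $t>i$. By (M) and (8),
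$$Q_-(w+R,v)\ge\sum_{t>i}\big[f(t-1,i)-f(t,i)\big]=f(i,i)-f(K,i)\ge c.$$

Since $v^+\ge v$, we have $R\le R_-(v^+)$. By (10),
$$\mathbb E\mathcal L_-(v^+)-\mathcal L_-(v)\ge\mathbb EV(v^+,R)-V(v,R)=D_-(w+R,v)\ge cg/C_-.$$
Sum this along the sorted free process and use (20). The result is $(1+c)\gamma\ge cg/C_-$. Letting $g\uparrow\Gamma$ gives $\gamma\ge\Gamma/C_2$, because $C_2=C_-(1+1/c)$.

The statements about stability follow from Proposition II.1. ∎

**Proof of Theorem III.3.** The case $k=d$ is (1). For $k>d$ we apply the work estimate of [9] to a raised profile.

Let $\mathcal L(v)$ be the sum of the $k$ largest coordinates of $v$, and put $u=v\vee v_{K-k+1}$. Then $\mathcal L(u)=\mathcal L(v)$, $v^+\le u^+$ and $u\le u^+$. Hence
$$\mathcal L(v^+)-\mathcal L(v)\le\sum_{r=1}^K(u_r^+-u_r).$$
The right side is the work that the job brings in state $u$.

In $u$, the lowest $K-k+1$ coordinates are equal, and so are the highest $d$. With probability $P^{(k)}_{i,l}$, the job chooses $i$ servers from the first group and $l$ from the second. A chosen server $r$ receives at most $\min\{\xi_j:u_j\le u_r\}$ units of work. Given $G$, the mean of this minimum is at most:

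- $M_i$ for each chosen server of the first group;
- $M_j$ for the $j$th lowest chosen server, when $i<j\le d-l$;
- $M_d$ for each chosen server of the second group.

By (3), the drift of $\mathcal L$ is at most $k/\lambda_k$. By Lemma III.5, $\mathbb E\mathcal L(X(N))=k\gamma N+o(N)$. Thus $\gamma\le1/\lambda_k$.

For $k=K$ only $i=0$ and $i=1$ occur. In both cases the bracket in (3) equals $\sum_{j=1}^{d-l}M_j+lM_d$, so $\lambda_K=\lambda_{lb}$. ∎

## IV. Comparison of the bounds

In the first two examples we specify a requirement at each of the $K$ servers and use those at the chosen ones, as in [9].

**A gain of order $K$.** Let $d=2$, $K\ge4$ and $L=K^3$. Each job has one slow server, uniformly distributed on $[K]$, where it requires $L+2$ units. At every other server it requires $2$ units. Then $M_2=2$ and $M_1=2+K^2$.

The state with two workloads equal to $L$ and all others zero is reachable. In that state, a job chooses one loaded server together with an empty server that is slow for it with probability $\frac{4(K-2)}{K^2(K-1)}$. It then brings at least $L$ units of work. The expected work is thus at least $2K$, and
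$$\lambda_{lb}\le\lambda_m\le\tfrac12=1/M_2.$$

Now take $w_s=-2\log_2(K-s+1)$ for $s\le K-1$, and $w_K=w_{K-1}$. We have $T_w\le2+\max_{j\in G}w_j$, and at most $2(K-s+1)$ coordinates exceed $w_s-2$. Hence $\mathbb P(T_w>w_s)\le4(K-s+1)/K$ for $s\le q$.

For $s<q$, the gap $I_s$ has length at most $3/(K-s)$ and $K-s\ge2$, so $A_s(w)\le36/K$. Also $A_q(w)\le16/K$. Proposition III.1 and Theorem III.2 give
$$\lambda_p\ge K/36,\qquad\lambda^*\ge K/3888.$$
By (1), no gain over $1/M_d$ can be of larger order.

**The numbers $M_j$ are not enough.** Keep $d$, $K$ and $L$, and change the distribution. With probability $1/(L+1)$, a job requires $L+2$ units at every server. Otherwise it requires $L+2$ units at one uniformly chosen server and $1$ unit elsewhere. Again $M_2=2$ and $M_1=2+K^2$.

Take a profile whose finite gaps all have length $K^2/4$, so that $w_K-w_1\le L/4$. For $s<q$, with probability at least $2/K^2$ the job chooses exactly one server of $[s]$ and requires $L+2$ units there. It then fills the gap $I_s$, so $A_s(w)\ge1/2$. The jobs that are long everywhere give $A_q(w)\ge(\frac34L+2)/(L+1)\ge1/2$. Hence
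$$\lambda_p\le2,\qquad\lambda^*\le144.$$
The two systems share $K$, $d$, $M_1$ and $M_2$, yet their thresholds differ by a factor of order $K$.

**The closed form bounds for independent tasks.** Let $d=3$ and $K=a^2$, where $a\ge4$ is an integer. Let the $B_j$ be i.i.d., equal to $a^3$ with probability $1/a$ and to $1$ otherwise. Then $a^{3-j}\le M_j\le2a^{3-j}$, so
$$1/M_3\le1,\qquad\lambda_{lb}\le\frac K{(1-P_3)M_1}\le2.$$
Take $k=a$ in (3). The bracket is at most $6a^{3-i}$. Also $\sum_lP^{(k)}_{i,l}\le\binom3ia^{i-3}$, because $3-i$ chosen servers must lie among the top $k-1$. The denominator is therefore at most $48$, and Theorem III.3 gives
$$\lambda^*\ge\lambda_a\ge\sqrt K/48.$$

## References

[1] J. Dean and L. A. Barroso, "The tail at scale," *Communications of the ACM*, vol. 56, no. 2, 2013.

[2] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky, and S. Zbarsky, "Redundancy-d: The power of d choices for redundancy," *Operations Research*, vol. 65, no. 4, 2017.

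[3] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop, "On the stability of redundancy models," *Operations Research*, 2021. arXiv:1903.04414.

[4] A. L. Stolyar, "Parallel server systems with cancel-on-completion redundancy," *Stochastic Systems*, 2022. arXiv:2105.14143.

[5] T. Hellemans and B. Van Houdt, "Analysis of redundancy(d) with identical replicas," *ACM SIGMETRICS Performance Evaluation Review*, vol. 46, no. 3, 2018.

[6] D. Denisov, S. Shneer, and V. Wachtel, "A model of discrete interacting updates," arXiv:2512.05913, 2025.

[7] Y. Raaijmakers and S. Borst, "Achievable stability in redundancy systems," arXiv:2008.03478, 2020.

[8] Y. Raaijmakers, S. Borst, and O. Boxma, "Redundancy scheduling with scaled Bernoulli service requirements," *Queueing Systems*, 2019. arXiv:1811.06309.

[9] G. Mendelson, "A lower bound on the stability region of redundancy-d with FIFO service discipline," *Operations Research Letters*, vol. 49, no. 1, pp. 113–120, 2021. arXiv:2004.14793.

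[10] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop, "A survey of stability results for redundancy systems," arXiv:2103.10942, 2021.

[11] F. Baccelli and S. Foss, "On the saturation rule for the stability of queues," *Journal of Applied Probability*, vol. 32, no. 2, 1995.

[12] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Transactions of the American Mathematical Society*, vol. 356, 2004.

[13] E. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Physical Review E*, vol. 56, 1997.

[14] I. Csiszár, "Information-type measures of difference of probability distributions and indirect observations," *Studia Scientiarum Mathematicarum Hungarica*, vol. 2, 1967.
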